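\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Randomization Is Necessary and Sufficient to Accelerate Sparse Signal Estimation with Nonconvex Regularizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many gradient evaluations are needed to find an $\varepsilon$-stationary point of a smooth convex loss plus a separable nonconvex regularization function. Let the loss have curvature at most $1$ along each coordinate and at most $L$ overall, and let $\Delta$ bound the initial optimality gap. For regularizations that are not weakly convex, such as the capped $\ell_1$-norm and the $\ell_0$-norm, the best known bound is the $O(L\Delta/\varepsilon^2)$ of the proximal gradient method. We give a parallel randomized successive convex approximation algorithm that needs only $O(\sqrt L\,\Delta/\varepsilon^2)$ evaluations, for every lower semicontinuous separable regularization. We then prove two matching lower bounds, both for the capped $\ell_1$-norm. Every randomized first-order algorithm needs $\Omega(\sqrt L\,\Delta/\varepsilon^2)$ evaluations. Every deterministic one needs $\Omega(L\Delta/\varepsilon^2)$, even for least squares with unit-norm columns. The dimension-free complexity is therefore $\Theta(\sqrt L\,\Delta/\varepsilon^2)$ with randomization and $\Theta(L\Delta/\varepsilon^2)$ without it. For capped $\ell_1$-norm least squares, the new algorithm is a randomized soft-thresholding method whose updates and exact line search have closed forms.
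\end{abstract}

\begin{IEEEkeywords}
Acceleration, Line Search, Nonconvex Regularization, Oracle Complexity, Randomized Rounding, Successive Convex Approximation
\end{IEEEkeywords}

\section{Introduction}

This paper is about the cost of solving
\begin{equation}
\underset{x}{\textrm{minimize}}\quad h(x)\triangleq f(x)+g(x),\qquad g(x)\triangleq\sum_{k=1}^K g_k(x_k),\label{eq:problem}
\end{equation}
where $f$ is a smooth convex loss and the regularization functions $g_k$ may be nonsmooth and nonconvex. The standard example is sparse linear regression, where $f(x)=\frac12\|Ax-b\|^2$ and $A$ has unit-norm columns. Here $f$ has curvature $1$ along every coordinate, while its overall curvature $L=\|A\|^2$ can lie anywhere between $1$ and $K$. It is at least the ratio of columns to rows, and it is of order $K$ when the columns are strongly correlated. A method that updates all coordinates in parallel pays for this gap between $1$ and $L$. We ask how much it has to pay.

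For convex $g$, such as the $\ell_1$-norm, accelerated methods reduce the dependence on $L$ to $\sqrt L$ \cite{BT}. The bias of the $\ell_1$-norm, however, has led to nonconvex alternatives \cite{FL,Zhang}. For these, the proximal gradient method \cite{ABS,Gong} finds a point with a subgradient of norm at most $\varepsilon$ in $O(L\Delta/\varepsilon^2)$ iterations, where $\Delta$ bounds the initial optimality gap; see, e.g., \cite{XJY}.

Many algorithms have been designed to do better. They include majorization-minimization (MM) \cite{Gasso} and methods with momentum \cite{LL,WCP}. Our starting point is the successive convex approximation (SCA) framework of Yang, Pesavento, Chatzinotas and Ottersten \cite{YPCO}, which builds on \cite{YP}. It linearizes the concave part of $g$, computes all best-responses in parallel, and selects the stepsize by an inexpensive exact line search. The resulting algorithm, STELA, is markedly faster than its competitors in the experiments of \cite{YPCO}. To our knowledge, though, none of these methods has a worst-case bound below $L\Delta/\varepsilon^2$ for the capped $\ell_1$-norm. Coordinate descent (see, e.g., \cite{DL}) sees only the unit curvature, but one sweep takes $K$ sequential steps. The analysis of its parallel version allows about $K/L$ simultaneous updates \cite{Shotgun}, which brings the factor $L$ back into the number of rounds.

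Provable acceleration has so far relied on weak convexity. If $h+\frac{\ell}{2}\|\cdot\|^2$ is convex and $\ell\le L$, inexact proximal point methods need about $\sqrt{L\ell}\,\Delta/\varepsilon^2$ gradients \cite{CDHS0,KMM,LOZ}. No finite $\ell$ exists for the capped $\ell_1$-norm, the $\ell_p$-norms with $0\le p<1$, or finite alphabets. One can replace $g$ by a weakly convex envelope that retains the global minimizers \cite{CEL0,Carlsson}, but an approximately stationary point of the new problem need not be one of (\ref{eq:problem}). One can also relax each variable to a probability distribution and then sample, as Bonnans et al.\ \cite{Bonnans} do. This leaves a rounding error that does not vanish with the number of iterations.

We show that weak convexity is not needed for acceleration, but that randomization is. The results are as follows.
\begin{itemize}
\item \emph{Acceleration for every separable regularization.} A parallel randomized SCA algorithm finds an $\varepsilon$-stationary point, with a certificate, using $O(\sqrt L\,\Delta/\varepsilon^2)$ gradients in expectation (Theorem \ref{thm:upper}). The constant is absolute.
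\item \emph{A global property of the limit points.} Almost surely, each limit point $x^\star$ satisfies $h(x^\star)\le h(x)+7\|x-x^\star\|^2$ for all $x$, whatever the value of $L$ (Theorem \ref{thm:upper}).
\item \emph{No deterministic acceleration.} Every deterministic first-order algorithm needs $\Omega(L\Delta/\varepsilon^2)$ gradients for capped $\ell_1$-norm least squares with unit-norm columns (Theorem \ref{thm:det}). This is the problem of \cite[Sec.~V]{YPCO}, and the bound covers STELA.
\item \emph{Optimality.} Every randomized first-order algorithm needs $\Omega(\sqrt L\,\Delta/\varepsilon^2)$ gradients (Theorem \ref{thm:rand}).
\end{itemize}
With exact gradients, randomization does not change the order of the dimension-free complexity for smooth nonconvex functions \cite{CDHS1} or for nonsmooth weakly convex functions \cite{LP}. A separation is known for Goldstein stationarity of general Lipschitz functions \cite{Jordan,Kornowski}, where the function behind the oracle is nonsmooth and nonconvex. In our separation it is a convex quadratic.

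The algorithm comes from reading the stepsize in the line search of \cite{YPCO,YP} as the probability that a coordinate moves. The stochastic Frank--Wolfe method of \cite{Bonnans} uses stepsizes in this way too, and the relaxation and the rounding bound below are essentially theirs. We also use a standard accelerated scheme \cite{AT,Tseng} and the accumulation of proximal terms \cite{BP,AZ,LOZ}. The new observation is that, when relaxation and rounding alternate under accumulated proximal terms, the rounding error contracts geometrically. The lower bounds use resisting oracles \cite{NY}, chains in the spirit of \cite{CDHS1,CDHS2}, and dead zones as in \cite{WS}. Their main new ingredient is an adversary that makes a matrix with unit diagonal act like a large multiple of the identity on everything a deterministic algorithm asks.

Sec.~\ref{sec:form} states the assumptions and two example applications. Sec.~\ref{sec:alg} develops the algorithm, and Sec.~\ref{sec:capped} specializes it to the capped $\ell_1$-norm. Sec.~\ref{sec:lower} gives the lower bounds and Sec.~\ref{sec:concl} concludes. The main proofs are in the appendices.

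\emph{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_*$ is the nuclear norm. We write $t_+=\max(t,0)$, $e_k$ for the $k$-th unit vector, and $I_{\mathcal J}$ for the diagonal projector onto a set $\mathcal J$ of coordinates. All projectors are orthogonal. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

\section{Problem Formulation}\label{sec:form}

In (\ref{eq:problem}), each $x_k\in\R^{d_k}$ may be a block of variables. We assume the following.

\noindent (A1) $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz, where $L\ge1$.

\noindent (A2) $f(x+d)\le f(x)+\nabla f(x)^Td+\frac12\|d\|^2$ whenever $d$ is supported on one block.

\noindent (A3) Each $g_k:\R^{d_k}\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $h$ is bounded below.

\noindent Assumption (A2) is a normalization, obtained by rescaling the blocks. Constraints on individual blocks, convex or not, can be included in the $g_k$. An \emph{instance} consists of such $f$ and $g$ and a point $x^0$ with $h(x^0)-\inf h\le\Delta$.

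Let $\hat\partial g$ be the Fr\'echet subdifferential. We call $x$ \emph{$\varepsilon$-stationary} if $\|\nabla f(x)+\sigma\|\le\varepsilon$ for some $\sigma\in\hat\partial g(x)$.

A \emph{first-order algorithm} knows the dimensions, $g$, $x^0$, $L$, $\Delta$ and $\varepsilon$. It learns about $f$ by querying $(f(x),\nabla f(x))$ at arbitrary, adaptively chosen points, and its output counts as its last query. The computation between queries is unrestricted.

\subsection{Example Application: Capped $\ell_1$-Norm Least Squares}

Let $f(x)=\frac12\|Ax-b\|^2$, where $A$ has unit-norm columns and $\|A\|^2\le L$, and let
\begin{equation}
g(x)=\mu\sum_{k=1}^K\min(|x_k|,\theta)=\underbrace{\mu\|x\|_1}_{g^+(x)}-\underbrace{\mu\sum_{k=1}^K(|x_k|-\theta)_+}_{g^-(x)}.\label{eq:capped}
\end{equation}
For this $g$, we call $x$ \emph{$\varepsilon$-critical} if $\|\nabla f(x)+\sigma\|\le\varepsilon$ for some $\sigma\in\partial g^+(x)-\partial g^-(x)$. With $\varepsilon=0$ this is the optimality condition of \cite{YPCO}. Every $\varepsilon$-stationary point is $\varepsilon$-critical. Our upper bound is for the stronger notion and our lower bounds are for the weaker one.

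\subsection{Example Application: Network Anomaly Detection}

Let $f(X,S)=\frac12\|X+DS-Y\|_F^2$, where the routing matrix $D$ is scaled to have unit-norm columns; cf.\ \cite[Sec.~II-A]{YPCO}. Treat $X$ as one block, regularized by the nuclear norm. Treat each entry of $S$ as a block with any nonnegative lower semicontinuous sparsity penalty. Then (A1)--(A3) hold with $L=1+\|D\|^2$. For a dense random binary routing matrix, $L$ is proportional to the number of flows.

\section{The Proposed Randomized Successive Convex Approximation Algorithm}\label{sec:alg}

Given a point $x$ and a vector $v$ of best-responses, the line search of \cite{YP} minimizes
\begin{equation}
f(x+\gamma(v-x))+(1-\gamma)g(x)+\gamma g(v)\label{eq:chord}
\end{equation}
over $\gamma\in[0,1]$. This is an upper bound of $h(x+\gamma(v-x))$ when $g$ is convex, which is why \cite{YPCO} first linearizes the concave part of $g$. Suppose instead that each block jumps from $x_k$ to $v_k$ with probability $\gamma$. Then the last two terms of (\ref{eq:chord}) are exactly the expected value of $g$, for every separable $g$.

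To use this, define a \emph{mixed point} to be a tuple $\pi=(\pi_k)_{k=1}^K$ of finitely supported probability distributions on the sets $\dom g_k$. We write $X\sim\pi$ if the blocks $X_k\sim\pi_k$ are independent. Put $\bar\pi=\E X$, and $\pi(\psi)=\E\psi(X)$ for a separable function $\psi$. Convex combinations of mixed points are formed block by block, so $\bar\pi$ and $\pi(\psi)$ are affine in $\pi$. Hence
\[
R_\psi(\pi)\triangleq f(\bar\pi)+\pi(\psi)
\]
is a convex function of $\pi$. At the point mass $\delta_x$ it equals $f(x)+\psi(x)$. The cost of returning from a mixed point to an ordinary point does not involve $L$.

\begin{prop}[Cost of rounding; cf.\ {\cite[Prop.~2.6]{Bonnans}}]\label{prop:round}
If $X\sim\pi$, then for every $x$,
\[
\E[f(X)+\psi(X)]\le R_\psi(\pi)+\tfrac12\E\|X-x\|^2.
\]
\end{prop}
\begin{IEEEproof}Given in Appendix \ref{app:props}.\end{IEEEproof}

From now on, $\psi=\sum_k\psi_k$ is $g$ plus terms of the form $c\|\cdot-z\|^2$, with positive weights $c$ that sum to at least $1$. Varying one block in (A2) and using (A3) gives $g_k(t)\ge-\frac12\|t\|^2-C_k(1+\|t\|)$ for some $C_k$. So each $\psi_k$ is proper, lower semicontinuous and superlinear. For such a function, the convex envelope $\psi_k^c$ is lower semicontinuous, and every $t\in\dom\psi_k^c$ is the mean of a distribution on at most $d_k+1$ points under which $\psi_k$ has expectation $\psi_k^c(t)$ \cite[Lemma X.1.5.3]{HUL}. We say that this distribution \emph{represents} $t$.

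Algorithm \ref{alg:inner} minimizes $R_\psi$ approximately and then rounds. Its approximate problems are strongly convex and are solved for all blocks in parallel.

\begin{algorithm}[H]
\textbf{Data:} $\psi$, a point $x\in\dom g$, and a number of iterations $n$. Set $i=1$, $\pi^0=\delta_x$ and $v^0=x$.

\textbf{S1:} Set $\alpha_i=2/(i+1)$ and $y^i=(1-\alpha_i)\bar\pi^{i-1}+\alpha_iv^{i-1}$. For all $k$, compute
\begin{equation}
v_k^i=\argmin_t\Big\{\nabla_kf(y^i)^Tt+\frac Li\|t-v_k^{i-1}\|^2+\psi_k^c(t)\Big\}\label{eq:br}
\end{equation}
and a distribution $\nu_k^i$ that represents $v_k^i$.

\textbf{S2:} Take $\gamma_i=\alpha_i$, or let $\gamma_i$ minimize $R_\psi((1-\gamma)\pi^{i-1}+\gamma\nu^i)$ over $\gamma\in[0,1]$.

\textbf{S3:} Set $\pi^i=(1-\gamma_i)\pi^{i-1}+\gamma_i\nu^i$.

\textbf{S4:} If $i=n$, return a sample $X\sim\pi^n$. Otherwise increase $i$ and repeat from \textbf{S1}.
\caption{Accelerated convex approximation followed by rounding}\label{alg:inner}
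\end{algorithm}

\begin{prop}[Accuracy before rounding]\label{prop:inner}
If $\omega>0$ and $n^2\ge2L/\omega$, then
\[
R_\psi(\pi^n)\le\inf_\nu R_{\psi+\omega\|\cdot-x\|^2}(\nu),
\]
where the infimum is over all mixed points.
\end{prop}
\begin{IEEEproof}Given in Appendix \ref{app:props}.\end{IEEEproof}

One call of Algorithm \ref{alg:inner} need not produce a nearly stationary point. Rounding with total variance $s$ costs only $s/2$ in the objective, but it can change the gradient by about $\sqrt{Ls}$. We therefore add a proximal term at the rounded point, keep all earlier proximal terms, and relax again. The new relaxation can gain only what the previous stage lost, and it must pay for its own variance out of that gain. The variance thus decreases geometrically. After $O(\log L)$ stages, one proximal gradient step completes the iteration. Algorithm \ref{alg:outer} gives the details; ties are broken by any fixed rule.

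\begin{algorithm}[H]
\textbf{Data:} $x^0\in\dom g$ and a tolerance $\varepsilon$. Set $t=0$, $J=\lfloor\log_2L\rfloor+2$ and $\omega_j=2^{j-1}$.

\textbf{S1:} Set $z^0=x^t$ and $\psi^0=g$.

\textbf{S2:} For $j=1,\dots,J$, let $z^j$ be the output of Algorithm \ref{alg:inner} for the function $\psi^{j-1}+6\omega_j\|\cdot-z^{j-1}\|^2$, the point $z^{j-1}$ and $n=\lceil\sqrt{2L/\omega_j}\,\rceil$. Then set $\psi^j=\psi^{j-1}+7\omega_j\|\cdot-z^{j-1}\|^2$.

\textbf{S3:} Compute $x^{t+1}\in\argmin_x\{\nabla f(z^J)^Tx+\psi^J(x)+L\|x-z^J\|^2\}$ and
\[
r^{t+1}=\nabla f(x^{t+1})-\nabla f(z^J)-2L(x^{t+1}-z^J)-14\sum_{j=1}^J\omega_j(x^{t+1}-z^{j-1}).
\]

\textbf{S4:} If $\|r^{t+1}\|\le\varepsilon$, return $x^{t+1}$. Otherwise increase $t$ and repeat from \textbf{S1}.
\caption{Randomized successive convex approximation for problem (\ref{eq:problem})}\label{alg:outer}
\end{algorithm}

\begin{thm}[Accelerated convergence to a stationary point]\label{thm:upper}
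Under (A1)--(A3), each iteration of Algorithm \ref{alg:outer} evaluates $\nabla f$ at most $10\sqrt L$ times. It satisfies $r^{t+1}\in\nabla f(x^{t+1})+\hat\partial g(x^{t+1})$ and
\begin{equation}
\E\Big[h(x^{t+1})+\frac{\|r^{t+1}\|^2}{11000}\;\Big|\;x^t\Big]\le\inf_x\big\{h(x)+7\|x-x^t\|^2\big\}\le h(x^t).\label{eq:main}
\end{equation}
Consequently:

(i) The algorithm returns an $\varepsilon$-stationary point after at most $10\sqrt L\,(1+11000\Delta/\varepsilon^2)$ gradient evaluations in expectation.

(ii) If it is never stopped, then almost surely every limit point $x^\star$ of $\{x^t\}$ satisfies
\begin{equation}
h(x^\star)\le h(x)+7\|x-x^\star\|^2\quad\text{for all }x,\label{eq:global}
\end{equation}
and in particular is stationary.
\end{thm}
\begin{IEEEproof}Given in Appendix \ref{app:upper}.\end{IEEEproof}

\textbf{On the scope of the result.} If the blockwise curvature is $a\le L$ rather than $1$, dividing $h$ by $a$ gives the leading term $O(\sqrt{La}\,\Delta/\varepsilon^2)$. Every separable regularization thus admits the rate known for $a$-weakly convex ones. Convexity of $f$ can also be relaxed. If (A2) holds and $f+\frac\ell2\|\cdot\|^2$ is convex with $\ell\le L$, add this quadratic to $f$ and subtract it from $g$. The leading term becomes $O(\sqrt{L(1+\ell)}\,\Delta/\varepsilon^2)$.

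\textbf{On the quality of the limit points.} A fixed point of the proximal gradient method with stepsize $1/L$ is guaranteed to satisfy (\ref{eq:global}) with $L/2$ in place of $7$. A critical point in the sense of \cite{YPCO} need not satisfy it with any constant. An example is $x=\theta$ for $K=1$, $f(x)=\frac12(x-\theta-\mu/2)^2$ and $g$ as in (\ref{eq:capped}).

\textbf{On the implementation.} The distributions $\pi^i$ need not be stored. It suffices to keep the vector $\bar\pi^i$, the number $\pi^i(\psi)$ and one sample. In \textbf{S3} of Algorithm \ref{alg:inner}, each block of the sample is independently replaced, with probability $\gamma_i$, by a draw from $\nu_k^i$. The accumulated proximal terms add up to a single quadratic. With $\gamma_i=\alpha_i$, no values of $f$ are needed.

\section{Randomized Soft-Thresholding for Capped $\ell_1$-Norm Minimization}\label{sec:capped}

For the regularization (\ref{eq:capped}), each $\psi_k$ equals $\mu\min(|t|,\theta)+\frac c2t^2-q_kt$ up to a constant, with $c>0$. Put
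\[
(t_1,t_2)=\begin{cases}\big(\theta-\frac{\mu}{2c},\ \theta+\frac{\mu}{2c}\big),&\text{if }2c\theta\ge\mu,\\[2pt]
\big(0,\ \sqrt{2\mu\theta/c}\,\big),&\text{otherwise.}\end{cases}
\]
In both cases a line of slope $ct_2$ supports $\mu\min(|t|,\theta)+\frac c2t^2$ at both $t_1$ and $t_2$. The envelope $\psi_k^c$ is affine on $[t_1,t_2]$ and on $[-t_2,-t_1]$, and it equals $\psi_k$ elsewhere. With $\beta=2L/i$ and $p=q_k+\beta v_k^{i-1}-\nabla_kf(y^i)$, the solution of (\ref{eq:br}) is therefore
\[
v_k^i=\sign(p)\cdot\begin{cases}(|p|-\mu)_+/(c+\beta),&\text{if }|p|\le ct_2+\beta t_1,\\
(|p|-ct_2)/\beta,&\text{if }ct_2+\beta t_1<|p|<(c+\beta)t_2,\\
|p|/(c+\beta),&\text{if }|p|\ge(c+\beta)t_2.\end{cases}
\]
In the first and third cases $\nu_k^i$ is a point mass. In the second it puts probability $(|v_k^i|-t_1)/(t_2-t_1)$ on $\sign(p)t_2$ and the rest on $\sign(p)t_1$. So small inputs are soft-thresholded, large inputs are not thresholded, and a coin decides in between.

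For least squares, let $d=v^i-\bar\pi^{i-1}$. If $Ad\neq0$, the exact line search returns the projection onto $[0,1]$ of
\[
\frac{(b-A\bar\pi^{i-1})^TAd+\pi^{i-1}(\psi)-\nu^i(\psi)}{\|Ad\|^2}.
\]
If $Ad=0$, the better endpoint is optimal. This stepsize has the same form as that of STELA. As in STELA, an iteration of Algorithm \ref{alg:inner} costs one product with $A$, one with $A^T$, and a few vector operations.

\section{Lower Bounds for Capped $\ell_1$-Norm Minimization}\label{sec:lower}

In this section $c$ and $C$ are positive absolute constants, all blocks are scalars, and $g$ is the capped $\ell_1$-norm (\ref{eq:capped}).

\begin{thm}[Deterministic algorithms]\label{thm:det}
Let $L\ge501$ and $\Delta\ge C\varepsilon^2$. There exist $K\le(L\Delta/\varepsilon^2)^C$, $\mu$, $\theta$ and $x^0$ with the following property. For every deterministic first-order algorithm that makes at most $cL\Delta/\varepsilon^2$ queries, there is an instance with $f(x)=\frac12\|Ax-b\|^2$ on which the output is not $\varepsilon$-critical. In this instance $\|A\|^2\le L$ and every column of $A$ has norm exactly $1$.
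\end{thm}
\begin{IEEEproof}Given in Appendices \ref{app:hard} and \ref{app:det}.\end{IEEEproof}

\begin{thm}[Randomized algorithms]\label{thm:rand}
Let $L\ge1$ and $\Delta\ge C\varepsilon^2$. There exist $K\le(L\Delta/\varepsilon^2)^C$, $\mu$, $\theta$ and $x^0$ with the following property. For every randomized first-order algorithm that makes at most $c\sqrt L\,\Delta/\varepsilon^2$ queries, there is an instance on which the output is $\varepsilon$-critical with probability at most $1/4$.
\end{thm}
\begin{IEEEproof}Given in Appendices \ref{app:hard} and \ref{app:rand}.\end{IEEEproof}

\begin{cor}[Complexity of problem (\ref{eq:problem})]
Let $L\ge1$ and $\Delta\ge C\varepsilon^2$, and consider all instances in all dimensions. The number of queries needed to find an $\varepsilon$-stationary point is $\Theta(L\Delta/\varepsilon^2)$ for deterministic algorithms. It is $\Theta(\sqrt L\,\Delta/\varepsilon^2)$ for randomized algorithms with success probability $1/2$.
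\end{cor}
\begin{IEEEproof}
The randomized bounds follow from Theorem \ref{thm:upper}, Markov's inequality and Theorem \ref{thm:rand}. The deterministic lower bound is Theorem \ref{thm:det} if $L\ge501$, and Theorem \ref{thm:rand} otherwise. For the deterministic upper bound, iterate $x^+\in\argmin_y\{\nabla f(x)^Ty+g(y)+L\|y-x\|^2\}$. This step lowers $h$ by at least $\frac L2\|x^+-x\|^2$, and $x^+$ is $3L\|x^+-x\|$-stationary. Hence at most $18L\Delta/\varepsilon^2$ steps fail to give an $\varepsilon$-stationary point.
\end{IEEEproof}

\textbf{On the algorithms covered.} STELA uses gradients, the diagonal of $A^TA$, and a quantity $\|Ad\|^2$ for its stepsize. In Theorem \ref{thm:det} the diagonal is known in advance, and $\|Ad\|^2$ costs one more query. The theorem therefore applies to STELA, with any deterministic postprocessing. It also applies to proximal methods with any momentum or line search, and to MM with any deterministic first-order inner solver, provided all queries are counted.

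\textbf{On the source of the separation.} In the hard instance, groups of coordinates cross the kink at $\theta$ one after another. This process could be stopped by moving only part of a group across the kink. A loss with large curvature in every direction would forbid such a split, but (A2) allows large curvature only in a small fraction of all directions. A random split avoids those directions. Against a deterministic algorithm, the adversary can put them wherever the algorithm looks.

\section{Concluding Remarks}\label{sec:concl}

We have found the dimension-free first-order complexity of smooth convex losses with separable nonconvex regularizations. Randomized algorithms reach the accelerated dependence $\sqrt L$ without weak convexity, and they cannot do better. Deterministic algorithms cannot improve on the proximal gradient method, even for capped $\ell_1$-norm least squares.

These are worst-case statements about gradient evaluations. They do not restrict algorithms that read the entries of $A$. The hard instances have large, though polynomial, dimension, and their parameters $\mu$ and $\theta$ depend on $L$, $\Delta$ and $\varepsilon$. We have not optimized the constants or tested the algorithm numerically. Finally, the loss in Theorem \ref{thm:rand} is not quadratic, so it remains open whether randomized algorithms can do still better for least squares.

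\appendices

\section{Proof of Propositions \ref{prop:round} and \ref{prop:inner}}\label{app:props}

\begin{IEEEproof}[Proof of Proposition \ref{prop:round}]
Let $X^{(k)}=(X_1,\dots,X_k,\bar\pi_{k+1},\dots,\bar\pi_K)$. The increment $X^{(k)}-X^{(k-1)}$ is supported on block $k$, has mean zero, and is independent of $X^{(k-1)}$. By (A2),
\[
\E f(X^{(k)})\le\E f(X^{(k-1)})+\tfrac12\E\|X_k-\bar\pi_k\|^2.
\]
Sum over $k$, add $\pi(\psi)$, and use $\E\|X-\bar\pi\|^2\le\E\|X-x\|^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:inner}]
We apply the argument of \cite{AT,Tseng} to mixed points. Fix $\nu$ and write $R=R_\psi$, $u=\bar\nu$ and $\psi^c=\sum_k\psi_k^c$. Let $l_i\le f$ be the linearization of $f$ at $y^i$. The mean of $(1-\alpha_i)\pi^{i-1}+\alpha_i\nu^i$ differs from $y^i$ by $\alpha_i(v^i-v^{i-1})$, and $L\alpha_i/2\le L/i$. For either choice of $\gamma_i$, (A1) therefore gives
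\[
R(\pi^i)\le(1-\alpha_i)R(\pi^{i-1})+\alpha_i\Big[l_i(v^i)+\psi^c(v^i)+\frac Li\|v^i-v^{i-1}\|^2\Big].
\]
By the strong convexity of (\ref{eq:br}), the bracket is at most
\[
l_i(u)+\psi^c(u)+\frac Li\big(\|u-v^{i-1}\|^2-\|u-v^i\|^2\big),
\]
and $l_i(u)+\psi^c(u)\le R(\nu)$ by Jensen's inequality. Subtract $R(\nu)$, multiply by $i(i+1)/2$, and sum over $i$. The sum telescopes to
\[
\frac{n(n+1)}2\big(R(\pi^n)-R(\nu)\big)\le L\|u-x\|^2\le L\,\nu(\|\cdot-x\|^2).
\]
The claim follows because $2L/(n(n+1))\le\omega$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{IEEEproof}
The number of gradients in one iteration is at most
\[
\frac{\sqrt{2L}}{1-2^{-1/2}}+J+2\le4.83\sqrt L+\log_2L+4\le10\sqrt L.
\]
The inclusion for $r^{t+1}$ is the optimality condition of \textbf{S3}.

To prove (\ref{eq:main}), fix $x^t$ and write $x^+=x^{t+1}$ and $r=r^{t+1}$. All random variables below take finitely many values. Put
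\[
h_j=f+\psi^j,\qquad R_j=R_{\psi^j},\qquad \rho_j=\inf_\nu R_j(\nu).
\]
Let $\pi^{(j)}$ be the mixed point from which $z^j$ is drawn. Put $\tilde s_j=\pi^{(j)}(\|\cdot-z^{j-1}\|^2)$ and $s_j=\E\tilde s_j=\E\|z^j-z^{j-1}\|^2$. The objects $\psi^j$, $\rho_j$, $\pi^{(j)}$ and $\tilde s_j$ are determined by $z^0,\dots,z^{j-1}$.

\emph{Step 1: the rounding error contracts.} Proposition \ref{prop:inner}, followed by the choice $\nu=\delta_{z^{j-1}}$, gives
\begin{equation}
R_{j-1}(\pi^{(j)})+6\omega_j\tilde s_j\le\rho_j\le h_{j-1}(z^{j-1}).\label{eq:B1}
\end{equation}
In particular $\rho_j$ is finite for $j\ge1$, and $R_j(\pi^{(j)})\le\rho_j+\omega_j\tilde s_j$. Since $\omega_j\ge1$, Proposition \ref{prop:round} yields
\begin{equation}
\E[h_j(z^j)-\rho_j]\le\tfrac32\omega_js_j.\label{eq:B2}
\end{equation}
For $j\ge2$, (\ref{eq:B1}) also implies $6\omega_j\tilde s_j\le h_{j-1}(z^{j-1})-\rho_{j-1}$. Taking expectations and using (\ref{eq:B2}) for $j-1$, we get $\omega_js_j\le\frac14\omega_{j-1}s_{j-1}$. Thus
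\begin{equation}
\omega_js_j\le4^{1-j}s_1,\qquad\omega_j^2s_j\le2^{1-j}s_1.\label{eq:B3}
\end{equation}

\emph{Step 2: the residual is small.} Comparing $x^+$ with $z^J$ in \textbf{S3} and using (A1),
\begin{equation}
h_J(x^+)+\tfrac L2\|x^+-z^J\|^2\le h_J(z^J).\label{eq:B4}
\end{equation}
We have $h_J(x^+)\ge\rho_J$, $L\le\omega_J\le2L$ and $J\ge2$. So (\ref{eq:B2})--(\ref{eq:B4}) give
\[
L^2\,\E\|x^+-z^J\|^2\le3\omega_J^2s_J\le\tfrac32s_1.
\]
Write $x^+-z^{j-1}=(x^+-z^J)+\sum_{i=j}^J(z^i-z^{i-1})$ and note that $\sum_{j\le i}\omega_j\le2\omega_i$. The definition of $r$ then gives
\[
\|r\|\le59L\|x^+-z^J\|+28\sum_{i=1}^J\omega_i\|z^i-z^{i-1}\|.
\]
By Minkowski's inequality and (\ref{eq:B3}),
\begin{equation}
\big(\E\|r\|^2\big)^{1/2}\le\Big(59\sqrt{3/2}+\frac{28}{1-2^{-1/2}}\Big)\sqrt{s_1}\le168\sqrt{s_1}.\label{eq:B5}
\end{equation}

\emph{Step 3: the objective decreases.} Combining (\ref{eq:B4}), (\ref{eq:B2}) and the second inequality of (\ref{eq:B1}),
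\[
\E h_J(x^+)\le\rho_1+\tfrac32\sum_{j=1}^J\omega_js_j\le\rho_1+2s_1.
\]
Moreover,
\[
h_J(x^+)-h(x^+)\ge7\|x^+-z^0\|^2+14\|x^+-z^1\|^2\ge\tfrac{14}3\|z^1-z^0\|^2.
\]
Hence $\E h(x^+)+\frac83s_1\le\rho_1$. Point masses show that $\rho_1\le\inf_x\{h(x)+7\|x-x^t\|^2\}$. Together with (\ref{eq:B5}) and $\frac38\cdot168^2<11000$, this proves (\ref{eq:main}).

\emph{Step 4: consequences.} Let $G(x')=h(x')-\inf_x\{h(x)+7\|x-x'\|^2\}\ge0$. Summing (\ref{eq:main}) along the run without stopping gives
\[
\sum_{t\ge0}\E\Big[G(x^t)+\frac{\|r^{t+1}\|^2}{11000}\Big]\le\Delta.
\]
The expected number of iterations with $\|r^{t+1}\|>\varepsilon$ is thus at most $11000\Delta/\varepsilon^2$, which proves (i). Also $G(x^t)\to0$ almost surely. For every $x$ we have $h(x^t)\le G(x^t)+h(x)+7\|x-x^t\|^2$, and lower semicontinuity gives (\ref{eq:global}). Finally, (\ref{eq:global}) implies $0\in\hat\partial h(x^\star)$.
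\end{IEEEproof}

\section{The Instance Behind Theorems \ref{thm:det} and \ref{thm:rand}}\label{app:hard}

Both lower bounds disguise the same quadratic loss. Let $w\ge2$, $n>w$ and $m\ge1$ be integers, and fix
\[
\mu=1,\qquad\theta=10,\qquad\Lambda=500,\qquad\tau=10^{-3},\qquad\varepsilon_0=\tfrac\tau2\sqrt{mw}.
\]
Divide $K=401nm$ coordinates into $n$ groups of size $401m$. For each $j$, let $u_j\in\R^K$ be supported on group $j$, with $m$ entries equal to $1$ (the \emph{leaders}) and $400m$ entries equal to $-1/400$ (the \emph{followers}). Then $\|u_j\|_1=2m$ and $\|u_j\|^2=\bar m\triangleq401m/400$.

The vectors $u_1,\dots,u_w$ are fixed once and for all. The others are hidden from the algorithm. Suppose the leaders of group $j$ are chosen uniformly at random. The entries of $u_j$ in that group are exchangeable and sum to zero, so $\E u_ju_j^T\preceq\frac{\bar m}{401m-1}I$. Hence, for every fixed projector $P$,
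\begin{equation}
\E\|Pu_j\|^2\le\frac{\bar m}{m}\operatorname{rank}P.\label{eq:randu}
\end{equation}

Set $x_k^0=5$ for the leaders of groups $1,\dots,w$, and $x_k^0=10.02$ for all other coordinates. We describe a point $x$ by $y=x^0-x$. Let $U=[u_1,\dots,u_n]$ and $\Pi=UU^T/\bar m$, which is a projector. Define the symmetric tridiagonal matrix $T$ and the matrix $H$ by
\[
v^TTv=\sum_{j=1}^nv_j^2+w^2\sum_{j=1}^{n-1}(v_j-v_{j+1})^2,\qquad H=\Lambda(I-\Pi)+\frac1{\bar m}UTU^T.
\]

\begin{lem}\label{lem:green}
The rows of $\Gamma=T^{-1}$ sum to $1$, and $0\le\Gamma_{ij}\le4/w$. If $|i-j|\le w$, then $\Gamma_{ij}\ge1/(12w)$.
\end{lem}
\begin{IEEEproof}
The matrix $T$ is strictly diagonally dominant, has nonpositive off-diagonal entries, and has row sums $1$. So $\Gamma$ is symmetric and nonnegative, with row sums $1$.

Let $v$ be a column of $\Gamma$. Put $\delta_j=v_j-v_{j+1}$ for $j<n$, and $\delta_n=0$. From $Tv\ge0$ we get $\delta_{j-1}\le\delta_j+v_j/w^2$ for $2\le j\le n$. If $\delta_j\le v_j/w$, it follows that $(1-1/w)\delta_{j-1}\le v_j/w$, which is equivalent to $\delta_{j-1}\le v_{j-1}/w$. By backward induction, $v_{j+1}\ge(1-1/w)v_j$ for all $j<n$. The same holds with the order of the indices reversed. Since $(1-1/w)^w\ge1/4$, entries of $v$ at distance at most $w$ differ by a factor of at most $4$.

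At least $w$ entries of $v$ are therefore at least a quarter of the largest one, and this gives the upper bound. For the lower bound, let $p_j=(1-|j-i|/w)_+$. Then $p^TTp\le w+2w$, and the Cauchy--Schwarz inequality gives $1=p_i^2\le\Gamma_{ii}\,p^TTp$. So $\Gamma_{ii}\ge1/(3w)$, and $\Gamma_{ij}\ge1/(12w)$ for $|i-j|\le w$.
\end{IEEEproof}

The next lemma says that every nearly critical point is correlated with the last hidden vector.

\begin{lem}\label{lem:front}
Let $y=x^0-x$ and $\sigma\in\partial g^+(x)-\partial g^-(x)$. Suppose that $Hy-\sigma=r+r'$, where $\|r\|\le2\varepsilon_0$ and $\|r'\|_1\le\tau mw$. Then $u_n^Ty\ge\bar m/25$.
\end{lem}
\begin{IEEEproof}
We always have $|\sigma_k|\le1$. Moreover $\sigma_k\ge0$ if $x_k>0$, $\sigma_k=1$ if $0<x_k<10$, and $\sigma_k=0$ if $x_k>10$. Put $\zeta=U^Ty/\bar m$ and $\phi=U^T\sigma/\bar m$, so that $|\phi_j|\le2$. Applying $U^T/\bar m$ and $I-\Pi$ to the hypothesis gives
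\begin{align}
T\zeta&=\phi+U^T(r+r')/\bar m,\label{eq:C1}\\
\Lambda(y-U\zeta)&=\sigma-U\phi+(I-\Pi)r+(I-\Pi)r'.\label{eq:C2}
\end{align}
Here $\|U^Tr/\bar m\|\le\tau\sqrt w$ and $\|U^Tr'/\bar m\|_1\le\tau w$. By Lemma \ref{lem:green}, each row of $\Gamma$ has entries at most $4/w$ and Euclidean norm at most $2/\sqrt w$. So (\ref{eq:C1}) yields
\begin{equation}
\|\zeta-\Gamma\phi\|_\infty\le6\tau,\qquad\|\zeta\|_\infty\le3.\label{eq:C3}
\end{equation}

Call a coordinate \emph{bad} if $(I-\Pi)r$ or $(I-\Pi)r'$ exceeds $1$ in modulus there, and \emph{good} otherwise. Let $b_j$ be the number of bad coordinates in group $j$. Since $\|\Pi r'\|_1\le2\|r'\|_1$,
\[
\sum_jb_j\le\tau^2mw+3\tau mw\le4\tau mw.
\]
By (\ref{eq:C2}), a good coordinate $k$ in group $j$ satisfies $|y_k-\zeta_j(u_j)_k|\le5/\Lambda=0.01$.

Call group $j$ \emph{active} if $j\le w$ or $\zeta_j\ge1/25$. The good coordinates behave as follows.
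\begin{itemize}
\item A good follower has $y_k\le3/400+0.01<0.02$. So $x_k>10$ and $\sigma_k=0$.
\item A good leader has $|y_k|\le3.01$. So $x_k>0$ and $\sigma_k\ge0$.
\item A good leader of an active group has $x_k\le8.01$ if $j\le w$, and $x_k\le9.99$ otherwise. So $\sigma_k=1$.
\end{itemize}
Therefore $\bar m\phi_j\ge m-2b_j$ for active groups, and $\bar m\phi_j\ge-2b_j$ for all groups.

Suppose that $j>w$ and that groups $j-w,\dots,j-1$ are active. Lemma \ref{lem:green} and (\ref{eq:C3}) give
\[
\zeta_j\ge\frac{400}{401}\cdot\frac1{12}-\frac4w\cdot8\tau w-6\tau>\frac1{25}.
\]
By induction all groups are active. Since $n>w$, we get $\zeta_n\ge1/25$.
\end{IEEEproof}

\emph{Scaling.} The losses constructed below satisfy $f\ge0$ and $f(x^0)=0$, so $h(x^0)-\inf h\le10K$. Given $\kappa>0$, put $\lambda=\kappa\varepsilon/\varepsilon_0$, and replace $h(x)$ by $(\lambda^2/\kappa)h(x/\lambda)$ and $x^0$ by $\lambda x^0$. The regularization remains a capped $\ell_1$-norm, and all curvatures are divided by $\kappa$. The $\varepsilon_0$-critical points become the $\varepsilon$-critical points, and queries correspond one to one. The new initial gap is at most $\Delta$ provided that
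\begin{equation}
C_0\,\kappa\,\frac nw\le\frac{\Delta}{\varepsilon^2},\qquad C_0\triangleq\frac{16040}{\tau^2}.\label{eq:scale}
\end{equation}
We may thus work with the unscaled problem and the tolerance $\varepsilon_0$. By repeating the output if necessary, we may also assume that it is exactly the $N$-th query, where $N$ is the query budget.

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

We need two lemmas. The first imitates the identity by a projector with small diagonal.

\begin{lem}\label{lem:mask}
Let $\eta>0$, and let $P$ be a projector with $P_{kk}\le\eta^3$ for all $k\in\mathcal J$. There is a projector $E=E(P,\mathcal J)\preceq I_{\mathcal J}$ with diagonal entries at most $\eta$ such that $\|(I_{\mathcal J}-E)P\|\le\eta$.
\end{lem}
\begin{IEEEproof}
Let $E$ project onto the eigenvectors of $M=I_{\mathcal J}PI_{\mathcal J}$ with eigenvalues above $\eta^2$. Then $\eta^2E\preceq M$, which bounds the diagonal. Also $\|(I_{\mathcal J}-E)P\|^2=\|(I_{\mathcal J}-E)M(I_{\mathcal J}-E)\|\le\eta^2$.
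\end{IEEEproof}

The second turns an update that nearly preserves earlier answers into one that preserves them, and the diagonal, exactly.

\begin{lem}\label{lem:repair}
For every subspace $V\subseteq\R^K$ of dimension at most $n$, there is a set $\mathcal Z(V)$ of fewer than $8n$ coordinates with the following property. Let $P^+$ project onto a subspace that contains $V$ and all $e_k$ with $k\in\mathcal Z(V)$. Then for every symmetric $D$ with zero diagonal there is a symmetric $D'$ with zero diagonal such that
\[
D'V=\{0\},\qquad\|D-D'\|\le36n\|DP^+\|.
\]
\end{lem}
\begin{IEEEproof}
Let $Q$ project onto $V^\perp$. For $v\in\R^K$ put $X(v)=Q\diag(v)Q$, and define the seminorm $p(v)=\|X(v)\|_*$. The matrix $\diag(v)-X(v)$ has rank at most $2n$. By Weyl's inequality for singular values,
\begin{equation}
\text{the sum of all but the $2n$ largest $|v_k|$ is at most $p(v)$.}\label{eq:tail}
\end{equation}
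Let $\mathcal Z=\mathcal Z(V)$ be the set of $k$ for which some $v$ has $p(v)\le1$ and $|v_k|\ge5$.

Suppose that $\mathcal Z$ contains $8n$ coordinates, and choose such a vector for each. Let $v$ be the average of these $8n$ vectors with independent uniform random signs. Then $p(v)\le1$. Each of the chosen coordinates has $|v_k|\ge5/(8n)$ with probability at least $1/2$, as one sees by conditioning on the other signs. For some choice of signs this holds at $4n$ coordinates, and (\ref{eq:tail}) gives $p(v)\ge5/4$. This contradiction proves $|\mathcal Z|<8n$.

Now split an arbitrary $v$ as $v'+v''$, with $v'$ supported on $\mathcal Z$ and $v''$ on its complement. By homogeneity, $\|v''\|_\infty\le5p(v)$. With (\ref{eq:tail}) this gives
\[
\|v''\|_1\le11n\,p(v),\qquad p(v')\le p(v)+\|v''\|_1\le12n\,p(v).
\]
Put $\beta=\|DP^+\|$, and note that $\|QDQ-D\|\le2\beta$. The range of $X(v')$ lies in that of $P^+$, so $|\tr(DX(v'))|\le\beta p(v')$. Since $D$ has zero diagonal,
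\[
|\tr(DX(v''))|=|\tr((QDQ-D)\diag(v''))|\le2\beta\|v''\|_1.
\]
Altogether, $|\tr(DX(v))|\le34n\beta\|X(v)\|_*$ for every $v$. By the Hahn--Banach theorem and the duality of the nuclear and spectral norms, there is a symmetric $M$ with $\|M\|\le34n\beta$ and $\tr(MX(v))=\tr(DX(v))$ for all $v$. Let $D'=Q(D-M)Q$. It annihilates $V$, it satisfies $\tr(D'\diag(v))=0$ for all $v$, and $\|D-D'\|\le2\beta+34n\beta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:det}]
Consider a deterministic algorithm with $N$ queries. Set
\[
w=2,\qquad n=N+2,\qquad a=\frac{501}L\le1,\qquad\eta=\frac{c_1a}{n^3},\qquad m=\lceil\eta^{-6}\rceil,
\]
where $c_1>0$ is a sufficiently small absolute constant. The matrix $\Xi=\Lambda I-T$ is tridiagonal and satisfies $0\preceq\Xi\preceq(\Lambda-1)I$. With it, $H=\Lambda I-U\Xi U^T/\bar m$.

\emph{Step 1: the adversary.} Put $P_0=0$ and $\mathcal S_0=\emptyset$. On receiving the $t$-th query $x^0-y^t$, for $t=1,\dots,N$, the adversary proceeds as follows.

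(a) Let $V_t$ be the span of $y^1,\dots,y^t$. Let $P_t^+$ project onto the span of $V_t$ and all $e_k$ with $k\in\bigcup_{i\le t}\mathcal Z(V_i)$. Its rank is at most $9n^2$. By (\ref{eq:randu}), the adversary can choose $u_{t+2}$ such that
\begin{equation}
\|P_t^+u_{t+2}\|\le\eta\sqrt{\bar m}.\label{eq:D1}
\end{equation}
Let $U_t$ be the $K\times n$ matrix with columns $u_1,\dots,u_{t+2},0,\dots,0$.

(b) Let $P_t$ project onto the sum of the ranges of $P_t^+$ and $U_t$, and let $\mathcal S_t=\{k:(P_t)_{kk}>\eta^3\}$. The projectors $P_t^+$ and $P_t$ and the sets $\mathcal S_t$ increase with $t$. Since $\tr P_t\le10n^2$,
\begin{equation}
|\mathcal S_t|\le10n^2\eta^{-3}\le\eta^2m.\label{eq:D2}
\end{equation}
Using Lemma \ref{lem:mask}, define
\[
B_t=\sum_{i=1}^tE(P_{i-1},\mathcal S_i\setminus\mathcal S_{i-1})+E(P_t,\mathcal S_t^c).
\]
The summands act on disjoint sets of coordinates. So $B_t$ is a projector with diagonal entries at most $\eta$, and it commutes with $I_{\mathcal S_t}$.

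(c) Put
\[
G_t=aI+(\Lambda-a)B_t-\frac1{\bar m}U_t\Xi U_t^T.
\]
Its diagonal entries are $a+O(\eta)$. Let $G_t'$ be $G_t$ with every diagonal entry replaced by $a$, and set $H_1=G_1'$. For $t\ge2$, apply Lemma \ref{lem:repair} to $V_{t-1}$, $P_{t-1}^+$ and $D_t=G_t'-G_{t-1}'$, and set $H_t=H_{t-1}+D_t'$.

(d) Answer with the value $\frac12(y^t)^TH_ty^t$ and the gradient $-H_ty^t$.

All later updates annihilate $y^t$, so $H_Ny^t=H_ty^t$. Hence every answer agrees with
\[
f(x)=\tfrac12(x-x^0)^TH_N(x-x^0).
\]
All diagonal entries of $H_N$ are exactly $a$.

\emph{Step 2: $H_N$ is close to $G_N$.} For $t\ge2$,
\[
B_t-B_{t-1}=E(P_{t-1},\mathcal S_t\setminus\mathcal S_{t-1})+E(P_t,\mathcal S_t^c)-E(P_{t-1},\mathcal S_{t-1}^c).
\]
If each $E(P,\mathcal J)$ is replaced by $I_{\mathcal J}$, the right side vanishes. Lemma \ref{lem:mask} thus gives $\|(B_t-B_{t-1})P_{t-1}\|\le3\eta$.

Next, $U_t\Xi U_t^T-U_{t-1}\Xi U_{t-1}^T$ is a combination of $u_{t+2}u_{t+2}^T$, $u_{t+2}u_{t+1}^T$ and $u_{t+1}u_{t+2}^T$ with coefficients $O(1)$. By (\ref{eq:D1}), its product with $P_{t-1}^+$ has norm $O(\eta\bar m)$. Therefore $\|D_tP_{t-1}^+\|=O(\eta)$, and $\|D_t-D_t'\|=O(n\eta)$. Summing over $t$,
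\begin{equation}
\|H_N-G_N\|=O(n^2\eta).\label{eq:D3}
\end{equation}

\emph{Step 3: $f$ is a least squares loss.} Write $B=B_N$ and $\mathcal S=\mathcal S_N$, and note that $U_N=U$. By Lemma \ref{lem:mask},
\begin{equation}
\|I_{\mathcal S^c}(I-B)P_N\|\le\eta.\label{eq:D4}
\end{equation}
By (\ref{eq:D2}), $\|I_{\mathcal S}\Pi\|^2\le\sum_{k\in\mathcal S}\Pi_{kk}\le\eta^2$. Since $\Pi\preceq P_N$ and $B$ commutes with $I_{\mathcal S}$, it follows that $\|(I-B)\Pi\|\le2\eta$. So $\|\Pi v\|\le\|Bv\|+2\eta$ for all unit vectors $v$, and $\Pi\preceq B+4\eta I$. As $0\preceq U\Xi U^T/\bar m\preceq(\Lambda-a)\Pi$, we obtain $(a-4\Lambda\eta)I\preceq G_N\preceq\Lambda I$. For small $c_1$, (\ref{eq:D3}) now gives
\begin{equation}
\tfrac a2I\preceq H_N\preceq501\,I.\label{eq:D5}
\end{equation}

\emph{Step 4: the output is not $\varepsilon_0$-critical.} Let $y=y^N$ and $x=x^0-y$. Suppose that $\|H_Ny-\sigma\|\le\varepsilon_0$ for some $\sigma\in\partial g^+(x)-\partial g^-(x)$. Both $\|\sigma\|$ and $\varepsilon_0$ are at most $\sqrt K$, so (\ref{eq:D5}) gives $\|y\|\le4\sqrt K/a=O(\sqrt{nm}/a)$. Since $H=G_N+(\Lambda-a)(I-B)$, we can write $Hy-\sigma=r+r'$ with
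\begin{align*}
r&=(H_Ny-\sigma)+(G_N-H_N)y+(\Lambda-a)I_{\mathcal S^c}(I-B)y,\\
r'&=(\Lambda-a)I_{\mathcal S}(I-B)y.
\end{align*}
The vector $y$ lies in the range of $P_N$. By (\ref{eq:D2})--(\ref{eq:D4}),
\[
\|r\|\le\varepsilon_0+O(n^2\eta)\|y\|=\varepsilon_0+O(c_1\sqrt m),\qquad
\|r'\|_1\le\Lambda\sqrt{|\mathcal S|}\,\|y\|=O(c_1m).
\]
For small $c_1$, Lemma \ref{lem:front} applies and gives $u_n^Ty\ge\bar m/25$. But (\ref{eq:D1}) with $t=N$ gives $|u_n^Ty|\le\eta\sqrt{\bar m}\,\|y\|=O(c_1m)$. For small $c_1$ this is a contradiction.

\emph{Step 5: scaling.} Take $\kappa=a$. The scaled loss is $\frac12\|Ax-b\|^2$, where $A=(H_N/a)^{1/2}$ and $b$ is $A$ times the scaled initial point. The columns of $A$ have norm $1$, and $\|A\|^2\le501/a=L$. Condition (\ref{eq:scale}) holds for $n=\lfloor2L\Delta/(501C_0\varepsilon^2)\rfloor$. If $C$ is large enough, then $N=n-2\ge cL\Delta/\varepsilon^2$, and $K=O(n^{19}L^6)$ is at most $(L\Delta/\varepsilon^2)^C$.
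\end{IEEEproof}

\section{Proof of Theorem \ref{thm:rand}}\label{app:rand}

\begin{IEEEproof}
Consider a randomized algorithm with $N$ queries. Set
\[
w=\lceil\sqrt L\,\rceil+1\le3\sqrt L,\qquad n=w+N,\qquad\eta=\frac{c_1}{n^2w^2},\qquad m=\Big\lceil\frac{16n^2}{\eta^2}\Big\rceil,
\]
where $c_1>0$ is a sufficiently small absolute constant. Draw $u_{w+1},\dots,u_n$ independently and uniformly, and put $\hat u_j=u_j/\sqrt{\bar m}$. For a vector $v$, define
\[
\xi(y)=\eta\sqrt{K+\|y\|^2},\qquad q_v(y)=\tfrac12\big(|v^Ty|-\xi(y)\big)_+^2.
\]
The loss is $f(x)=F(x^0-x)$, where
\[
F(y)=\frac\Lambda2\|y\|^2-(\Lambda-1)\sum_{j=1}^nq_{\hat u_j}(y)+w^2\sum_{j=1}^{n-1}q_{\hat u_j-\hat u_{j+1}}(y).
\]
If $\xi$ were zero, $F(y)$ would equal $\frac12y^THy$.

\emph{Step 1: properties of $F$.} We have $\|\nabla\xi\|\le\eta$ and $\|\nabla^2\xi(y)\|\le\eta/\sqrt{K+\|y\|^2}$. Let $\|v\|\le\sqrt2$. The gradient
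\[
\nabla q_v(y)=\big(|v^Ty|-\xi(y)\big)_+\big(\sign(v^Ty)v-\nabla\xi(y)\big)
\]
is locally Lipschitz and differs from $vv^Ty$ by $O(\xi(y))$ in norm. Hence
\begin{equation}
\|\nabla F(y)-Hy\|=O(nw^2\xi(y)).\label{eq:E1}
\end{equation}
Outside the null set $\{|v^Ty|=\xi(y)\}$, the Hessian of $q_v$ is either zero or within $O(\eta)$ of $vv^T$ in spectral norm. So, almost everywhere, $\nabla^2F$ is within $O(nw^2\eta)=O(c_1)$ of a matrix
\[
\Lambda I-(\Lambda-1)\sum_j\chi_j\hat u_j\hat u_j^T+w^2\sum_j\chi_j'(\hat u_j-\hat u_{j+1})(\hat u_j-\hat u_{j+1})^T
\]
with $\chi_j,\chi_j'\in\{0,1\}$. This matrix lies between $I$ and $(\Lambda+4w^2)I$, and its diagonal entries are at most $\Lambda+2w^2/\bar m\le\Lambda+1$.

Since $\nabla F$ is locally Lipschitz, the bounds on $\nabla^2F$ pass to its mollifications, and the resulting first-order inequalities pass to the limit. For small $c_1$, the function $F$ is therefore $\frac12$-strongly convex, its gradient is $537L$-Lipschitz, and its curvature along each coordinate is at most $502$. Also $F(0)=0$ and $\nabla F(0)=0$, so $F\ge0$.

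\emph{Step 2: the last vector stays hidden.} Consider a modified run, in which the $t$-th query $x^0-y^t$ is answered after deleting from $F$ all terms that involve some $u_j$ with $j>w+t$. In this run $y^t$ is independent of $u_j$ for every $j\ge w+t$. By (\ref{eq:randu}) and Markov's inequality, each such pair $(t,j)$ violates
\begin{equation}
|\hat u_j^Ty^t|<\tfrac12\xi(y^t)\label{eq:E2}
\end{equation}
with probability at most $4/(m\eta^2)$. There are at most $n^2$ pairs, so with probability at least $3/4$ all of them satisfy (\ref{eq:E2}). On that event every deleted term vanishes near the corresponding query. The true run with the same random seed then coincides with the modified run, and its output $y=y^N$ satisfies $|\hat u_n^Ty|<\xi(y)/2$.

\emph{Step 3: such an output is not $\varepsilon_0$-critical.} Let $x=x^0-y$, and suppose that $\|\nabla F(y)-\sigma\|\le\varepsilon_0$ for some $\sigma\in\partial g^+(x)-\partial g^-(x)$. Strong convexity gives $\|y\|\le2\|\nabla F(y)\|\le4\sqrt K$, so $\xi(y)=O(\eta\sqrt{nm})$. By (\ref{eq:E1}),
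\[
\|Hy-\sigma\|\le\varepsilon_0+O(c_1\sqrt m)\le2\varepsilon_0.
\]
Lemma \ref{lem:front} with $r'=0$ gives $\hat u_n^Ty\ge\sqrt{\bar m}/25$. For small $c_1$ this contradicts $|\hat u_n^Ty|<\xi(y)/2=O(c_1\sqrt m)$.

The success probability, averaged over the hidden vectors, is thus at most $1/4$. Hence it is at most $1/4$ for some fixed choice of them.

\emph{Step 4: scaling.} With $\kappa=537$, the scaled loss satisfies (A1) and (A2). Condition (\ref{eq:scale}) holds for $n=\lfloor w\Delta/(537C_0\varepsilon^2)\rfloor$. If $C$ is large enough, then $N=n-w\ge c\sqrt L\,\Delta/\varepsilon^2$, and $K=O(n^7w^4)$ is at most $(L\Delta/\varepsilon^2)^C$.
\end{IEEEproof}

\end{document}
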